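# Recursive Decomposition for Nonconvex Optimization with Long-Range Forces

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive decomposition minimizes a nonconvex function by fixing a few variables, discarding weak terms, and solving the resulting pieces separately. Electrostatic and elastic objectives resist this treatment, because every variable influences every other and the weak terms do not have a small sum. We prove that such objectives do decompose once one conditions on block averages instead of variables. We consider $n$ variables on a lattice of fixed dimension, with bounded short-range terms and a quadratic coupling through a singular integral operator. For each accuracy $\epsilon$ we construct a random approximation of the objective that decomposes recursively, with cutsets whose size is independent of $n$. This yields two randomized approximation schemes. First, any vector-valued gradient energy on a grid whose density is the square of a coercive Lipschitz function can be globally minimized within a factor $1+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}n^{1+o(1)}$, with no convexity assumption. Second, on a fixed backbone with bounded short-range terms and untruncated Coulomb forces, sidechain placement, sequence design and the discrete free energy can be approximated within $\epsilon$ per residue, in polynomial time for each fixed $\epsilon$.

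## 1 Introduction

Many nonconvex problems in science and engineering have two layers. Locally, each part of the system chooses among several competing states. Globally, the parts communicate through a field, such as an electric field or an elastic strain. The local choices create exponentially many local optima, and the field prevents them from being made independently.

Friesen and Domingos [2015] proposed attacking nonconvex problems by recursive decomposition. Their algorithm, RDIS, assigns a small cutset of variables, replaces terms of small range by constants, and recurses on the components that remain. They bound its running time on the assumption that small cutsets exist at every level. They prove convergence only when no approximation is made, and they suggest that the errors of the discarded terms tend to cancel. Their motivating example is the energy of a protein, including electrostatics. It has remained unclear whether such an energy has a recursive decomposition with small cutsets and small error.

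Adding up the ranges of discarded terms cannot show this. Consider $n$ dipoles filling a cube of the three-dimensional lattice, each pointing up or down. Each dyadic range of distances contributes terms of total size $\Theta(n)$. A recursion that assigns at most $t$ variables on each branch retains at most $tn$ pair terms. For $t\le\sqrt n$ it therefore discards total size $\Omega(n\log n)$, although the entire energy is $O(n)$. When net charges can change, the total size of the terms grows to $\Theta(n^{5/3})$.

Existing approximation schemes meet the same obstacle. Shifting methods [Baker, 1994], and their generalization by Romero et al. [2023], lose an $\epsilon$ fraction of the total size of the terms. The scheme of Xu and Berger [2006] for sidechain placement assumes a finite interaction range. Methods for dense interactions [Frieze and Kannan, 1999; Jain et al., 2019] need, in the present normalization, an interaction matrix of Frobenius norm $o(\sqrt n)$ to run in subexponential time. Integer programming can certify optima under full Coulomb forces [Gusev et al., 2023], but has no polynomial time bound.

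In this paper we show that the desired decomposition exists if the cutsets consist of block averages. The cancellation among weak terms becomes a theorem about almost orthogonality between scales. Our algorithm, RDM, performs (R)ecursive (D)ecomposition by (M)oments. It splits each block after fixing $\mathrm{poly}(1/\epsilon)$ rounded numbers, however large the block is.

We first define the class of objectives and present RDM. We then state its guarantee and apply it to two problems. The first is the minimization of nonconvex gradient energies of quadratic growth on a grid, for which we obtain a $(1+\epsilon)$-approximation in nearly linear time. The second is fixed-backbone molecular energy with bounded short-range terms and untruncated electrostatics, for which we obtain error $\epsilon n$ in polynomial time. To our knowledge, no polynomial-time approximation scheme was known for either problem.

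## 2 Recursive Decomposition for Long-Range Objectives

Fix a dimension $d$, a number of field components $m$, and a bound $a\ge1$. The letter $C$ denotes constants depending only on $d,m,a$, and may change from line to line. We assume $n\ge3$ and $0<\epsilon\le1/2$. Norms and inner products of fields are those of $L^2(\mathbb R^d;\mathbb R^m)$.

### 2.1 Field structure

**Definition 1.** Let $z_1,\dots,z_n$ be distinct points of $\mathbb Z^d\cap[0,an]^d$, called *sites*. Site $i$ carries a variable $x_i$ with at most $D$ values, where $D\ge2$. A **field objective** is a function
$$
f(x)=\sum_i g_i(x_i)+\sum_{i<j}g_{ij}(x_i,x_j)+\langle TP_x,P_x\rangle,
\qquad P_x=\sum_iP_i(x_i),
$$
with the following properties.

**(a)** The $g_i$ are arbitrary, and $|g_{ij}|\le a|z_i-z_j|^{-d-1}$.

**(b)** Each field $P_i(x_i)$ is supported within distance $a$ of $z_i$ and has norm at most $an$.

**(c)** $T$ is a self-adjoint, translation-invariant operator of norm at most $a$. Between fields with disjoint compact supports it acts through a kernel $K(y-y')$ satisfying $|\nabla K(y)|\le a|y|^{-d-1}$.

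We measure errors against
$$N(x)=n+\sum_i\|P_i(x_i)\|^2,$$
which is $O(n)$ when the site fields are bounded.

The operator $T$ need not be positive, and its kernel need not be integrable at infinity. The main example is the orthogonal projection $\Pi$ onto gradient fields. Its kernel consists of second derivatives of the fundamental solution of the Laplacian, which in three dimensions is the dipole interaction.

Running times count operations on real numbers. We assign unit cost to evaluating a term, and to evaluating $\langle T\phi,\psi\rangle$, $\langle\phi,\psi\rangle$ or $\int\phi$ when $\phi,\psi$ are site fields or affine fields on cubes.

### 2.2 The RDM Algorithm

RDM places a random hierarchy of cubes over the sites. A cube is *occupied* if it contains a site. Given $x$, each occupied cube $I$ has a *signature*, which is a coarse picture of the field generated inside it. The signature of a cube is determined by those of its children. The smallest cubes contain one site each, and their signatures specify its value.

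RDM replaces $f$ by a surrogate $\tilde f$ that is a sum of costs $c_I(\sigma_I)$, one for each occupied cube, each depending only on that cube's signature. Once the signatures of the children of $I$ are fixed, the children are therefore independent subproblems.

**Algorithm 1.** Recursive Decomposition by Moments (RDM).

```
Input: field objective f, accuracy ε.
Output: minimum of the surrogate (a minimizer follows by backtracking).

draw the random hierarchy and form the costs c_I
return the sum, over occupied top cubes I, of min over σ of SOLVE(I, σ)

function SOLVE(I, σ)                          // results are cached
    if I is a smallest cube: return c_I(σ)
    best ← ∞
    for each tuple (σ_1,…,σ_r) of signatures of the occupied
            children I_1,…,I_r that produces σ:
        best ← min(best, SOLVE(I_1,σ_1) + … + SOLVE(I_r,σ_r))
    return best + c_I(σ)
```

The hierarchy, signatures and costs are specified in Section 4.

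## 3 Analysis

Our main result states that the surrogate is accurate and that the recursion is small. Its proof is in Appendix A.

**Theorem 1.** *For every field objective, the random surrogate satisfies, for all $x$,*
$$
f(x)\le\tilde f(x),\qquad \mathbb E\,\tilde f(x)\le f(x)+\epsilon N(x).
$$
*Each signature consists of at most $(1/\epsilon)^C$ numbers. In time*
$$n\,(D\log n)^{(1/\epsilon)^C}$$
*RDM minimizes $\tilde f$ exactly. For any $\beta>0$, in the same time, it computes $\sum_xe^{-\beta\tilde f(x)}$ and samples from the distribution proportional to $e^{-\beta\tilde f}$.*

The first inequality holds for every outcome of the randomness, so the optimizer cannot exploit errors in the surrogate. Consequently the returned point $\hat x$ satisfies
$$
\mathbb E f(\hat x)\le\min_x\,[f(x)+\epsilon N(x)].\tag{1}
$$
Since $(\log_2 n)^\kappa\le2^{\kappa^2}2^{(\log_2\log_2 n)^2}$, the time is $2^{\mathrm{poly}(1/\epsilon)}n^{1+o(1)}$ whenever $D\le(\epsilon^{-1}\log n)^C$.

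The theorem also covers inference. Let $A_\beta=-\beta^{-1}\ln\sum_xe^{-\beta f(x)}$ be the free energy and $\mu$ the Gibbs distribution. Define $\tilde A_\beta$ and $\tilde\mu$ likewise from $\tilde f$. Recall that $A_\beta$ is the minimum of $\nu(f)-H(\nu)/\beta$ over distributions $\nu$, where $\nu(f)$ is the mean and $H$ is entropy. Taking $\mu$ as a trial distribution for $\tilde f$, and using $f\le\tilde f$, gives
$$
A_\beta\le\tilde A_\beta\le A_\beta+\mu(\tilde f-f),
\qquad
\mathrm{KL}(\tilde\mu\,\|\,\mu)\le\beta(\tilde A_\beta-A_\beta).\tag{2}
$$
So the expected error in the free energy is at most $\epsilon\,\mu(N)$.

For $d\ge3$, the time cannot be polynomial in both $n$ and $1/\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$. Indeed, $T=0$ and $\epsilon<1/(2n)$ would then solve the three-dimensional spin glass problem exactly [Barahona, 1982].

RDM draws on several earlier ideas. Summarizing blocks by moments underlies the fast multipole method [Greengard and Rokhlin, 1987], and singular integrals are nearly diagonal in wavelet bases [Beylkin et al., 1991]. Our Lemma 1 is an estimate of this standard type. Good and bad cubes in a random dyadic grid are due to Nazarov et al. [2003]; see also Hytönen [2012]. Dynamic programming on a randomly shifted quadtree is the method of Arora [1998]. What we add is a way to turn these norm estimates into a decomposable upper bound, valid for all configurations at once. Its error does not accumulate over the $\log n$ levels, which is why cutsets of constant size suffice.

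## 4 RDM Subroutines

Let $\eta=\epsilon/C_0$ for a sufficiently large constant $C_0$, and put
$$
w=\lceil3\log_2(1/\eta)\rceil,\qquad
L=\lceil\log_2(n/\eta^2)\rceil,\qquad
\delta=\eta/(L+1).
$$

**Block Selection.** Draw $\theta$ uniformly from $[0,1)$. Cubes of level $s\ge0$ have side $\ell_s=2^{s-\theta}/(2d)$. The level-0 grid has a uniformly random orientation and shift, and each of its cubes contains at most one site. Each subsequent grid is chosen uniformly among the $2^d$ grids obtained by grouping the previous cubes. We write $\ell_I$ for the side of $I$ and set $\chi_I=\mathbf 1_I/\ell_I^d$.

Cubes $I,J$ are *near* if their levels differ by at most $w$ and
$$\mathrm{dist}(I,J)\le2^w\max(\ell_I,\ell_J).$$
Each cube is near at most $\Lambda=2^{Cw}$ cubes. Choose an integer $k$ with $w<k\le Cw$ such that
$$
2d(4^w+1)2^{-k}\le\eta^2/(a\Lambda)^2,\qquad k2^{-k}\le\eta.\tag{3}
$$
A cube $I$ is *good* if its distance from the complement of its $k$-th ancestor exceeds $4^w\ell_I$. Otherwise it is *bad*.

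**Moment Summaries.** Let $[y]_\delta$ denote $y$ rounded toward zero to the set $\{0\}\cup\{\pm\delta(1+\delta)^r:r=0,1,\dots\}$. Vectors are rounded by coordinates. For a scalar,
$$
|[y]_\delta|\le|y|,\qquad |y-[y]_\delta|\le\delta\max(1,|[y]_\delta|).\tag{4}
$$
For each occupied cube of level at most $L$ we define a vector $p_I$, its *summary* $\hat p_I=[p_I]_\delta$, and a field $h_I$. If $I$ has level 0 and contains $z_i$, let
$$p_I=\int P_i(x_i),\qquad h_I=P_i(x_i)-p_I\chi_I.$$
At higher levels, with $I'$ ranging over the occupied children, let
$$p_I=\sum_{I'}\hat p_{I'},\qquad h_I=\sum_{I'}\hat p_{I'}\chi_{I'}-p_I\chi_I.$$
For all other cubes, $h_I=0$. We call $h_I$ the *detail* of $I$ and write $|h|^2=\sum_I\|h_I\|^2$.

**Simplification and Decomposition.** We keep the interactions between details of near, good cubes and charge a penalty for everything else:
$$
U(x)=\sum_{\substack{(I,J)\text{ near}\\ \text{both good}}}\langle Th_I,h_J\rangle
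+C_1\eta\,\big(N(x)+|h|^2\big)
+\frac{a^2\Lambda^2}{\eta}\sum_{I\text{ bad}}\|h_I\|^2.\tag{5}
$$
Here $C_1$ is a sufficiently large constant, independent of $C_0$.

Let $r_i$ be the distance from $z_i$ to the complement of its level-$k$ cube. By Definition 1(a), the short-range terms joining $i$ to sites outside that cube have total magnitude at most $C_2/(1+r_i)$, for a constant $C_2$. The surrogate is
$$
\tilde f(x)=\sum_ig_i(x_i)
+\sum_{\substack{i<j\text{ in one}\\ \text{level-}k\text{ cube}}}g_{ij}(x_i,x_j)
+\sum_i\frac{C_2}{1+r_i}+U(x).\tag{6}
$$

**Caching.** The signature of $I$ contains its summary, if it has one, and the details of all cubes at depth $0,\dots,k$ below it. If $I$ has level at most $k$, the signature also contains the values of its sites. The top cubes are those of level $L+k$. Results are cached by cube and signature.

## 5 Applications

We apply RDM to two families of problems. The proofs are in Appendix B.

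**Nonconvex Gradient Energies.** Let $d\ge2$ and $n=M^d$. Call $u:\mathbb Z^d\to\mathbb R^m$ *admissible* if it vanishes outside $\{1,\dots,M-1\}^d$. Let $\nabla u(c)\in\mathbb R^{m\times d}$ be its matrix of forward differences at $c$. Consider
$$
\mathcal W(\nabla u)=\sum_{c\in\{0,\dots,M-1\}^d}w_c(\nabla u(c))^2,
$$
where each $w_c$ is $a$-Lipschitz and satisfies $w_c(F)\ge|F|/a$. The functions $w_c$ may vary arbitrarily from cell to cell.

An example is the multiwell energy $w_c(F)^2=1+\mathrm{dist}^2(F,S_c)$, for any uniformly bounded nonempty sets of matrices $S_c$. Such energies model microstructure in solids [Luskin, 1996]. Graph cuts handle scalar unknowns with convex dependence on differences [Ishikawa, 2003], and neither property is assumed here. Although the terms are local, solving blocks independently fails: neighboring blocks can choose incompatible average gradients, and joining them then costs more than their whole energy.

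**Theorem 2.** *Under these assumptions, a randomized algorithm finds an admissible $\hat u$ with*
$$\mathbb E\,\mathcal W(\nabla\hat u)\le(1+\epsilon)\min_u\mathcal W(\nabla u)$$
*in time $2^{\mathrm{poly}(1/\epsilon)}n^{1+o(1)}$.*

**Sidechain Placement and Design.** Let $d=3$, with sites, variables and terms $g_i,g_{ij}$ as in Definition 1(a). Each value of $x_i$ now specifies at most $a$ point charges, of magnitude at most $a$, within distance $a$ of $z_i$. A *Coulomb objective* is
$$
f(x)=\sum_ig_i(x_i)+\sum_{i<j}g_{ij}(x_i,x_j)+\sum\frac{qq'}{\max(1,|y-y'|)},
$$
where the last sum is over all pairs of charges $(q,y),(q',y')$ belonging to different sites.

A fixed protein backbone fits this description after rescaling and rounding the residue positions to sites. The charge positions are not rounded. Lennard-Jones terms are allowed if they are capped at short distances. The net charge of a site may depend on its value, so a value can select an amino acid and a protonation state as well as a rotamer. The model also includes ions on a lattice and the Coulomb glass. No neutrality or screening is assumed.

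**Theorem 3.** *For every Coulomb objective, a randomized algorithm running in time $n^C(D\log n)^{(1/\epsilon)^C}$ finds $\hat x$ with*
$$\mathbb Ef(\hat x)\le\min f+\epsilon n.$$
*For any $\beta>0$, in the same time, it computes $\tilde A_\beta\ge A_\beta$ with $\mathbb E\tilde A_\beta\le A_\beta+\epsilon n$. It also samples from a distribution $\tilde\mu$ with $\mathbb E\,\mathrm{KL}(\tilde\mu\|\mu)\le\beta\epsilon n$.*

The proof uses the fact that like charges repel. This keeps the field of the relevant configurations close to a reference field that can be computed by convex optimization.

Continuous torsion angles, the setting of the sidechain experiments of Friesen and Domingos, are also covered.

**Corollary 4.** *Suppose instead that each $x_i$ consists of at most $a$ parameters in $[0,1]$. Suppose the charges have fixed values and $a$-Lipschitz positions, each $g_i$ is $a$-Lipschitz, and each $g_{ij}$ has magnitude and Lipschitz constant at most $a|z_i-z_j|^{-4}$. Then a point with expected energy at most $\min f+\epsilon n$ can be found in time $2^{\mathrm{poly}(1/\epsilon)}n^C$.*

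## 6 Conclusion

Nonconvex lattice objectives coupled through singular integrals have approximate recursive decompositions with cutsets of constant size. The cutsets consist of block moments, and the error is controlled by cancellation between scales. This gives approximation schemes for gradient energies of quadratic growth and for fixed-backbone energies with untruncated electrostatics.

The results are theoretical, and the constants are too large for direct implementation. We also rely on each variable acting near a fixed site. Folding a free chain is different, and is MAX SNP-hard under randomized reductions already in lattice models [Nayak et al., 1999]. Natural next steps are to combine moment conditioning with local optimizers, and to treat irregular meshes and non-quadratic growth.

## References

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

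B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.

F. Barahona. On the computational complexity of Ising spin glass models. *J. Phys. A* 15, 1982.

G. Beylkin, R. Coifman, V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44, 1991.

C. Fefferman, R. de la Llave. Relativistic stability of matter I. *Rev. Mat. Iberoamericana* 2, 1986.

A. Friesen, P. Domingos. Recursive decomposition for nonconvex optimization. *IJCAI*, 2015. arXiv:1611.02755.

A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

G. M. Graf, D. Schenker. On the molecular limit of Coulomb gases. *Comm. Math. Phys.* 174, 1995.

L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73, 1987.

V. Gusev et al. Optimality guarantees for crystal structure prediction. *Nature* 619, 2023.

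T. Hytönen. The sharp weighted bound for general Calderón–Zygmund operators. *Ann. Math.* 175, 2012.

H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE TPAMI* 25, 2003.

V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

M. Luskin. On the computation of crystalline microstructure. *Acta Numerica* 5, 1996.

A. Nayak, A. Sinclair, U. Zwick. Spatial codes and the hardness of string folding problems. *J. Comput. Biol.* 6, 1999.

F. Nazarov, S. Treil, A. Volberg. The Tb-theorem on non-homogeneous spaces. *Acta Math.* 190, 2003.

Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171, 2018.

M. Romero, M. Wrochna, S. Živný. Pliability and approximating Max-CSPs. *J. ACM* 70, 2023.

J. Xu, B. Berger. Fast and accurate algorithms for protein side-chain packing. *J. ACM* 53, 2006.

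## Appendix A: Analysis Details

### A.1 Almost Orthogonality

For use in Appendix B we allow slightly more general details. A *detail* on $I$ is a field $h_I$ with integral zero such that:

- at level 0, it is supported within distance $C$ of $I$;
- at higher levels, it is supported in $I$ and affine on each child.

**Lemma 1.** *Every finite family of details satisfies*
$$
\Big\|\sum_Ih_I\Big\|\le C|h|,
\qquad
\Big|\sum_{(I,J)\text{ not near}}\langle Th_I,h_J\rangle\Big|\le C\eta|h|^2.
$$

*Proof.* Let $H_s$ be the sum of the level-$s$ details, and let $e_s^2$ be the sum of their squared norms. Their supports have bounded overlap, so $\|H_s\|\le Ce_s$.

**Step 1: different levels.** Fix $s<t$ and put $\tau=2^{(t-s)/3}\ell_s$. Let $S$ be convolution with a fixed smooth, even probability density, rescaled to have support of radius $\tau$.

For $I$ of level $s$, the zero integral gives
$$|Sh_I|\le C\ell_s\tau^{-d-1}\|h_I\|_{L^1}\le C\ell_s^{1+d/2}\tau^{-d-1}\|h_I\|.$$
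The function $Sh_I$ is supported in a ball of radius $C\tau$, and each point lies in at most $C(\tau/\ell_s)^d$ such balls. Hence
$$\|SH_s\|\le C(\ell_s/\tau)\,e_s.$$

For $J$ of level $t\ge1$, equivalence of norms on affine functions gives
$$|h_J|+\ell_t|\nabla h_J|\le C\ell_t^{-d/2}\|h_J\|$$
on each child. The $\tau$-neighborhood of the children's faces has volume at most $C\tau\ell_t^{d-1}$, and there $|(1-S)h_J|\le C\ell_t^{-d/2}\|h_J\|$. Elsewhere in $J$ this bound improves by a factor $\tau/\ell_t$. Elsewhere outside $J$ the function vanishes. By bounded overlap,
$$\|(1-S)H_t\|\le C(\tau/\ell_t)^{1/2}e_t.$$

Since $S$ is self-adjoint and commutes with $T$,
$$
|\langle TH_s,H_t\rangle|
=|\langle TSH_s,H_t\rangle+\langle TH_s,(1-S)H_t\rangle|
\le C2^{-(t-s)/3}e_se_t.
$$
The same estimate holds with the identity in place of $T$, and summing it proves the first claim. Summing over $t-s>w$ shows that these pairs of levels contribute at most $C2^{-w/3}|h|^2\le C\eta|h|^2$ to the second claim.

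**Step 2: distant cubes.** Let $I,J$ have levels $s\le t\le s+w$ and distance $r>2^w\ell_t$. For $C_0$ large, their supports are at distance at least $r/2$. The zero integral of $h_I$ and the bound on $\nabla K$ give
$$
|\langle Th_I,h_J\rangle|
\le C\ell_sr^{-d-1}\|h_I\|_{L^1}\|h_J\|_{L^1}
\le C\ell_tr^{-d-1}\big(\ell_t^d\|h_I\|^2+\ell_s^d\|h_J\|^2\big).
$$
Sum the first term over $J$ and the second over $I$. In each case the resulting coefficient is at most
$$C\ell_t\int_{|y|>2^w\ell_t}|y|^{-d-1}dy\le C2^{-w}.$$
Each level is paired with at most $2w+1$ levels. The total is at most $Cw2^{-w}|h|^2\le C\eta|h|^2$. ∎

### A.2 Accuracy

**Lemma 2.** *Fix $x$. Let $(h_I)$ be a finite family of details, with those of level $s$ depending only on $x$ and the grids of levels at most $s$. Suppose a field $F$ satisfies*
$$
\Big\|F-\sum_Ih_I\Big\|\le C\eta\,\big(N(x)+|h|^2\big)^{1/2}.\tag{7}
$$
*Then, for $C_1$ large enough, the quantity (5) satisfies $U\ge\langle TF,F\rangle$ and*
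$$\mathbb E\,[U-\langle TF,F\rangle]\le C\eta\,\big(N(x)+\mathbb E|h|^2\big).$$

*Proof.* By (7) and Lemma 1, $\langle TF,F\rangle$ differs from the sum over near pairs by at most $C\eta(N+|h|^2)$. The near pairs involving a bad cube contribute at most
$$
2a\sum_{I\text{ bad}}\sum_{J\text{ near }I}\|h_I\|\|h_J\|
\le\frac{a^2\Lambda^2}{\eta}\sum_{I\text{ bad}}\|h_I\|^2+\eta|h|^2.
$$
Thus the two penalty terms in (5) together dominate the absolute error of its first sum. It follows that $U-\langle TF,F\rangle$ lies between zero and twice the total penalty.

Given the grids through level $s$, the position of a level-$s$ cube inside its $k$-th ancestor is uniform. By (3), the cube is bad with conditional probability at most $\eta^2/(a\Lambda)^2$. Its detail is already determined by the conditioning. So the last term of (5) has expectation at most $\eta\,\mathbb E|h|^2$. ∎

*Proof of the inequalities in Theorem 1.* Define
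$$Y_s=\sum_{I\text{ of level }s}p_I\chi_I,\qquad \hat Y_s=\sum_{I\text{ of level }s}\hat p_I\chi_I.$$
By Cauchy–Schwarz, $\|Y_0\|^2\le CN$, and the level-0 details have total squared norm at most $CN$.

The field $Y_{s+1}$ is the orthogonal projection of $\hat Y_s$ onto fields that are constant on level-$(s+1)$ cubes. With (4), this gives
$$
\sum_{I\text{ of level }s+1}\|h_I\|^2
=\|\hat Y_s\|^2-\|Y_{s+1}\|^2
\le\|Y_s\|^2-\|Y_{s+1}\|^2.
$$
Hence $\|Y_s\|^2\le CN$ for all $s$, and $|h|^2\le CN$ by telescoping.

The definitions also give
$$P_x-\sum_Ih_I=Y_L+\sum_{s<L}(Y_s-\hat Y_s).$$
Each level has at most $n$ occupied cubes, so (4) implies $\|Y_s-\hat Y_s\|\le C\delta\sqrt N$. Moreover,
$$
\|Y_L\|^2\le\ell_L^{-d}\Big(\sum_i\Big|\int P_i\Big|\Big)^2\le CnN\ell_L^{-d}\le C\eta^2N.
$$
Since $L\delta\le\eta$, condition (7) holds for $F=P_x$. By Lemma 2, $U$ is an upper bound for the field term, with expected excess at most $C\eta N$.

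The short-range part of (6) is an upper bound with excess at most $2\sum_iC_2/(1+r_i)$. Since $\Pr[r_i\le r]\le2dr/\ell_k$, this has expectation at most $Cnk2^{-k}\le C\eta n$. Taking $C_0$ large completes the argument. ∎

### A.3 Complexity

*Proof of the remaining claims of Theorem 1.* The summaries of the children of $I$ determine the summary and detail of $I$. The rest of its signature is copied from their signatures.

Consider a near pair $I,J$ of good cubes with $\ell_I\le\ell_J$. Their distance is at most $4^w\ell_I$, so $J$ meets the interior of the $k$-th ancestor of $I$. Since $k>w$ and the grids are nested, both cubes lie at depth at most $k$ below that ancestor. We assign their interaction to its cost.

We assign each multiple of $\|h_I\|^2$ to $I$ itself. Every other term of (6) depends only on sites in one level-$k$ cube, and is assigned to that cube. Thus $\tilde f=\sum_Ic_I(\sigma_I)$, and Algorithm 1 minimizes it exactly.

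Summaries have magnitude at most $Cn^2$, so they take at most $(\epsilon^{-1}\log n)^C$ values. The same holds for details above level 0. A level-0 detail is specified by one of $D$ site values. A signature involves at most $2^{d(k+1)}\le(1/\epsilon)^C$ cubes, so it takes at most $(D\log n)^{(1/\epsilon)^C}$ values.

There are at most $n(L+k+1)$ occupied cubes, each with at most $2^d$ children. The time bound follows. Replacing minimum and sum by sum and product computes the partition function. Sampling signatures from the top down then gives an exact sample. ∎

## Appendix B: Application Details

In each proof it suffices to obtain the claim with $C\epsilon$ in place of $\epsilon$.

### B.1 Nonconvex Gradient Energies

We treat the differences of $u$ as free variables and penalize their failure to form a gradient. An *edge field* $F$ assigns a vector in $\mathbb R^m$ to each edge $(c,c+e_\alpha)$ of $\mathbb Z^d$. It is required to vanish on edges with no endpoint in $\{1,\dots,M-1\}^d$. Edge fields carry the $\ell^2$ norm.

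Let $\lambda(t)=\max(0,1-|t|)$. Define a matrix-valued field $P_F$, supported in $\Omega=[0,M]^d$, whose column $\alpha$ is
$$
\sum_cF_{c,\alpha}\,\mathbf 1_{[0,1]}(y_\alpha-c_\alpha)\prod_{\gamma\ne\alpha}\lambda(y_\gamma-c_\gamma).
$$
Put $e(F)=\|(1-\Pi)P_F\|$, with $\Pi$ acting on each row. This is a seminorm, and $e(F)\le C\|F\|$. If $F=\nabla u$ with $u$ admissible, then $P_F$ is the gradient of the multilinear interpolant of $u$, so $e(F)=0$.

**Lemma 3.** *For every edge field $F$ there is an admissible $u$ with $\|F-\nabla u\|\le Ce(F)$.*

*Proof.* Write $\Pi P_F=\nabla v_0$ with $v_0\in H^1_{\rm loc}$. On the shell $[-M,2M]^d\setminus\Omega$, the norm of $\nabla v_0$ is at most $e(F)$. For $d\ge2$, this shell is a connected Lipschitz domain. The Poincaré inequality and the Sobolev extension theorem therefore extend $v_0$ from the shell to a function $v_1$ on the whole larger cube, with $\|\nabla v_1\|\le Ce(F)$. By scaling, $C$ is independent of $M$. The function $v=v_0-v_1$, extended by zero, lies in $H^1(\mathbb R^d)$ and vanishes outside $\Omega$. It satisfies $\|P_F-\nabla v\|\le Ce(F)$.

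Let $\phi_1(t)=(2-3|t|)\mathbf 1_{[-1,1]}(t)$ and $\phi(y)=\prod_\alpha\phi_1(y_\alpha)$. Direct integration shows that $\phi_1*\lambda$ is 1 at zero and 0 at every other integer. Define a bounded operator $R:L^2\to\ell^2$ by
$$(RP)_{c,\alpha}=\int_0^1(\phi*P_\alpha)(c+te_\alpha)\,dt.$$
Since $\mathbf 1_{[0,1]}*\mathbf 1_{[-1,0]}=\lambda$, we have $RP_F=F$. Also $R\nabla v$ is the discrete gradient of $u_0=(\phi*v)|_{\mathbb Z^d}$. Therefore $\|F-\nabla u_0\|\le Ce(F)$.

The function $u_0$ vanishes outside $\{0,\dots,M\}^d$. Every boundary node of this box has its own edge leading outside, on which $F$ is zero. So the boundary values of $u_0$ have $\ell^2$ norm at most $Ce(F)$. Setting them to zero gives $u$. ∎

*Proof of Theorem 2.* If $\mathcal W(0)=0$, return zero. Otherwise replace each $w_c(F)$ by $w_c(tF)/t$, with $t$ chosen so that $\mathcal W(0)=n$. This rescaling preserves the hypotheses and the approximation ratio.

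Let $F^*=\nabla u^*$ be optimal, with value $\mathrm{OPT}$. Since $w_c(0)\le w_c(F)+a|F|\le(1+a^2)w_c(F)$,
$$n/C\le\mathrm{OPT}\le n,\qquad\|F^*\|\le a\sqrt n.$$
Note also that $\sqrt{\mathcal W}$ is $a$-Lipschitz on edge fields.

Define
$$f(F)=\mathcal W(F)+\epsilon^{-1}e(F)^2,$$
and restrict each entry of $F$ to the values $[y]_\epsilon$ with $|y|\le a\sqrt n$. Then $\epsilon f$ is a field objective, with one site per cell, $md$ field components, $T=1-\Pi$ and $D\le(\epsilon^{-1}\log n)^C$.

By (4), the rounded field $F'=[F^*]_\epsilon$ satisfies $\|F'-F^*\|\le C\epsilon\sqrt n$. Hence $f(F')\le\mathrm{OPT}+C\epsilon n$ and $N(F')\le Cn$. Applying (1) to $\epsilon f$ with accuracy $\epsilon^2$ produces $\hat F$ with
$$\mathbb Ef(\hat F)\le\mathrm{OPT}+C\epsilon n\le(1+C\epsilon)\mathrm{OPT}.$$

Let $\hat u$ minimize $\|\hat F-\nabla u\|$ over admissible $u$. This is a discrete Poisson problem on a box, which the fast sine transform solves in time $O(n\log n)$. By Lemma 3 and Cauchy–Schwarz,
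$$
\mathcal W(\nabla\hat u)\le\Big(\sqrt{\mathcal W(\hat F)}+Ce(\hat F)\Big)^2\le(1+C^2\epsilon)f(\hat F).
$$
Taking expectations proves the theorem. ∎

### B.2 Coulomb Objectives

Write
$$Q(\rho)=\frac12\iint\frac{\rho(y)\rho(y')}{|y-y'|}\,dy\,dy'.$$
By the Fourier transform, $Q$ is nonnegative and
$$Q(-\operatorname{div}F)=2\pi\langle\Pi F,F\rangle\le2\pi\|F\|^2.\tag{8}$$
We take $T=2\pi\Pi$.

We also use the following construction. If $\phi$ has integral zero and is supported in a cube of side $\ell$, there is a field $B[\phi]$ supported in that cube with
$$
-\operatorname{div}B[\phi]=\phi,\qquad
\|B[\phi]\|\le C\ell\|\phi\|,\qquad
\int B[\phi]=\int y\,\phi(y)\,dy.\tag{9}
$$
To obtain it, let $E_\alpha$ average over coordinate $\alpha$ within the cube. The three components of $-B[\phi]$ are the primitives of $\phi-E_1\phi$, $E_1\phi-E_2E_1\phi$ and $E_2E_1\phi$ in coordinates 1, 2 and 3, respectively. If $\phi$ is constant on each child of the cube, then $B[\phi]$ is affine on each child.

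*Proof of Theorem 3.* We treat minimization as the case $\beta=\infty$, with $\mu$ concentrated on a minimizer.

**Step 1: smoothing the charges.** Rounding every charge to a multiple of $\epsilon/(Cn)$ changes $f$ by at most $\epsilon n$. After adding $\epsilon n$, the new objective bounds the old one from above. We may therefore assume that the charges are such multiples.

Spread each charge uniformly over a ball of radius $1/2$. Let $\rho_i(x_i)$ be the resulting density at site $i$, and let $\rho_x=\sum_i\rho_i(x_i)$. By Newton's theorem, interactions between charges at distance at least 1 are unchanged. The other interactions change by bounded amounts, which we absorb into the $g_{ij}$. We absorb self-energies into the $g_i$. Thus
$$f(x)=\sum_ig_i+\sum_{i<j}g_{ij}+Q(\rho_x),\qquad\sum_{i<j}|g_{ij}|\le Cn.$$

**Step 2: a reference density.** For a tuple $\nu=(\nu_i)$ of distributions on site values, let $\rho_\nu=\sum_i\nu_i(\rho_i)$ and
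$$\Phi(\nu)=\sum_i\big[\nu_i(g_i)-H(\nu_i)/\beta\big]+Q(\rho_\nu).$$
This function is convex. Compute $\nu^0$ with $\Phi(\nu^0)\le\min\Phi+n$. The composite conditional gradient method [Nesterov, 2018] has error $O(\Gamma/t)$ after $t$ steps, where $\Gamma$ is the curvature of the smooth part. Here $\Gamma=O(n^2)$ and each step has a closed form, so polynomial time suffices.

Put
$$\Delta_i(x_i)=\rho_i(x_i)-\nu_i^0(\rho_i),\qquad\Delta_x=\sum_i\Delta_i(x_i).$$
We claim that
$$\mu\big(Q(\Delta_x)\big)\le Cn.\tag{10}$$
Under the product of the $\nu_i^0$, the $\Delta_i$ are independent with mean zero, so $Q(\Delta_x)$ has mean at most $Cn$. Using this product as a trial distribution gives $A_\beta\le\min\Phi+Cn$.

On the other hand, let $\nu$ be the marginals of $\mu$, and let $V=\mu(Q(\rho_x-\rho_\nu))$. Subadditivity of entropy gives $A_\beta\ge\Phi(\nu)+V-Cn$. Hence $V\le Cn$ and $\Phi(\nu)\le\min\Phi+Cn$. By the parallelogram law and convexity of the other terms,
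$$
\tfrac14Q(\rho_\nu-\rho_{\nu^0})
\le\tfrac12\Phi(\nu)+\tfrac12\Phi(\nu^0)-\Phi\big(\tfrac{\nu+\nu^0}2\big)\le Cn.
$$
Since $\mu(Q(\Delta_x))=V+Q(\rho_\nu-\rho_{\nu^0})$, this proves (10).

Expand $Q(\rho_{\nu^0}+\Delta_x)$ and absorb its constant and linear parts into the $g_i$. The remaining long-range term is $Q(\Delta_x)$.

**Step 3: details for net charges.** Let $q_i=\int\Delta_i(x_i)$, and let $b_i$ be the uniform unit charge on the ball of radius $1/2$ about $z_i$. Put $P_i=B[\Delta_i-q_ib_i]$, using a cube of side $C$. Then
$$\Delta_x=\omega_x-\operatorname{div}P_x,\qquad\omega_x=\sum_iq_ib_i.$$
Here $N(x)\le Cn$. By (8),
$$Q(\omega_x)\le2Q(\Delta_x)+Cn.\tag{11}$$
Let $h'_I$ be the details of $P_x$ from Section 4. Appendix A.2 gives $|h'|^2\le Cn$ and $\|P_x-\sum h'_I\|\le C\eta\sqrt n$.

To treat $\omega_x$, define for a cube $I$ with center $y_I$
$$
q_I=\sum_{z_i\in I}q_i,\qquad
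\pi_I=\sum_{z_i\in I}q_i(z_i-y_I),\qquad
\omega_I=q_I\chi_I-\operatorname{div}(\pi_I\chi_I).
$$
For a level-0 cube containing $z_i$, put
$$h''_I=B[q_ib_i-q_i\chi_I]-\pi_I\chi_I.$$
At levels $1,\dots,L$, with $I'$ ranging over the children, put
$$
h''_I=B\Big[\sum_{I'}q_{I'}\chi_{I'}-q_I\chi_I\Big]+\sum_{I'}\pi_{I'}\chi_{I'}-\pi_I\chi_I.
$$
By (9) these fields have integral zero, so they are details. Their negative divergences are $q_ib_i-\omega_I$ and $\sum_{I'}\omega_{I'}-\omega_I$, respectively. Summing gives
$$\omega_x=-\operatorname{div}\sum_Ih''_I+\sum_{I\text{ of level }L}\omega_I.$$

The density $\chi_I$ is the divergence of a multiple of its electric field, which has norm $C\ell_I^{-1/2}$. If $I$ contains $n_I$ sites, $\omega_I$ is therefore the divergence of a field of norm at most $Cn_I\ell_I^{-1/2}$. So the last sum equals $-\operatorname{div}r$, where $\|r\|\le Cn\ell_L^{-1/2}\le C\eta\sqrt n$. For $F=P_x+\sum h''_I+r$, identity (8) now gives
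$$Q(\Delta_x)=\langle TF,F\rangle.$$

**Step 4: the size of these details.** By (9), $|h''|^2\le Cn+CZ$, where
$$
Z=\sum_I\Big(\frac{q_I^2}{\ell_I}+\frac{|\pi_I|^2}{\ell_I^3}\Big)
=\sum_I\frac1{\ell_I}\Big|\sum_{z_i\in I}q_iv_I(z_i)\Big|^2,
\qquad v_I(z)=\Big(1,\frac{z-y_I}{\ell_I}\Big).
$$
The sums run over all levels $s\ge0$. Averaging over the hierarchy turns $Z$ back into a Coulomb energy, in the spirit of Fefferman and de la Llave [1986] and Graf and Schenker [1995].

To see this, take a unit grid with uniform orientation and shift, and two points $z,z'$ at distance $t$. Let $\psi(t)$ be the expectation of $\sum_{I\ni z,z'}v_I(z)\cdot v_I(z')$. This function is bounded and vanishes for $t>\sqrt3$. As $s$ and $\theta$ vary, the sides $\ell_s$ cover $(1/12,\infty)$ with density $d\ell/(\ell\ln2)$. Smaller cubes cannot contain two sites. So for $i\ne j$ the coefficient of $q_iq_j$ in $\mathbb EZ$ is
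$$
\frac1{\ln2}\int_0^\infty\psi\Big(\frac{|z_i-z_j|}{\ell}\Big)\frac{d\ell}{\ell^2}
=\frac{\gamma}{|z_i-z_j|},
\qquad\gamma=\frac1{\ln2}\int_0^\infty\psi(t)\,dt.
$$
The diagonal coefficients are at most $C$. The balls $b_i$ have disjoint interiors, so Newton's theorem gives $\mathbb EZ=2\gamma Q(\omega_x)+O(n)$. With (11),
$$\mathbb E|h''|^2\le C\big(n+Q(\Delta_x)\big).\tag{12}$$

**Step 5: the surrogate.** Above level 0, the details on a cube form a space of bounded dimension. Round the coordinates of $h''_I$ in an orthonormal basis using $[\cdot]_\delta$, and call the result $\hat h''_I$. At level 0 put $\hat h''_I=h''_I$. Let $h=h'+\hat h''$.

By (4) and Lemma 1,
$$
\Big\|\sum_I(h''_I-\hat h''_I)\Big\|
\le C\delta\big(|\hat h''|+\sqrt{nL}\big)
\le C\eta\big(|h|+\sqrt n\big).
$$
Together with Step 3, this verifies (7). Form the surrogate (6) from these details. Lemma 2, inequality (12) and the short-range estimate of Appendix A.2 give
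$$f\le\tilde f,\qquad\mathbb E\tilde f(x)\le f(x)+C\eta\big(n+Q(\Delta_x)\big).$$
Averaging over $\mu$ and using (10) gives $\mathbb E\,\mu(\tilde f-f)\le C\eta n$. All three guarantees follow, as in (1) and (2).

For the recursion, add the exact pair $(q_I,\pi_I)$ to the summary of $I$. Up to fixed offsets, this pair is determined by sums of rounded charges and by sums of rounded charges times integer site coordinates. It therefore takes at most $(n/\epsilon)^C$ values. A signature holds only one exact pair, that of its own cube. Each detail above level 0 in it still takes at most $(\epsilon^{-1}\log n)^C$ values. The count in Appendix A.3 now gives the stated time. ∎

### B.3 Continuous Sidechains

*Proof of Corollary 4.* Spread the charges over balls as in Step 1, without rounding them. The corrections to $g_i$ and $g_{ij}$ preserve their bounds up to constants.

For a ball density $b$ and a displacement $v$,
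$$b(y-v)-b(y)=-\operatorname{div}\Big(v\int_0^1b(y-tv)\,dt\Big).$$
Hence $\rho_i(x_i)-\rho_i(x_i')$ is the divergence of a field supported near $z_i$, of norm at most $C|x_i-x_i'|$. By (8),
$$Q(\rho_x-\rho_{x'})\le C\sum_i|x_i-x_i'|^2.\tag{13}$$
Fix any configuration $x^0$. Expanding around it gives
$$f(x)=\text{const}+\sum_ig'_i(x_i)+\sum_{i<j}g_{ij}(x_i,x_j)+Q(\rho_x-\rho_{x^0}),$$
where each $g'_i$ is $Cn$-Lipschitz.

Divide each parameter domain into $(1/\epsilon)^C$ cells of diameter at most $\epsilon$. In each cell choose a representative that minimizes $g'_i$ within $\epsilon$. Grid search finds these in time $(n/\epsilon)^C$.

Now replace each variable of a global minimizer by the representative of its cell. The unary terms increase by at most $\epsilon n$ in total, and the short-range terms by at most $C\epsilon n$. By (13), the square root of the last term is at most $C\sqrt n$ and changes by at most $C\epsilon\sqrt n$. So restricting to the representatives raises the minimum by at most $C\epsilon n$.

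The restricted function is a field objective with $T=2\pi\Pi$, $D\le(1/\epsilon)^C$ and $N\le Cn$. Theorem 1 completes the proof. ∎
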